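# Pareto Optimal Outcomes With Short Counter-Objections For Contract Choice Problems

Claude

*Autonomous unpublished manuscript*

*Abstract*

In this paper, we ask how stable a Pareto optimal outcome of a contract choice problem can be. Lahiri (2004) asserts that the weak bargaining set is never empty. With the definitions given there, this fails for five room-mates, although it holds if an objection is taken to dissolve all other contracts. Our main result leaves unaffected contracts in force and allows a counter-objection to take several steps. Every problem with n agents has a Pareto optimal outcome at which every objection can be overturned by at most 3n successive contracts. None of these contracts makes a signatory worse off, and with strict preferences each is a block. The linear order of the bound is best possible. For two-party contracts with strict preferences five steps suffice, and they leave an objector strictly worse off than at the original outcome.

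## 1. Introduction:

In a contract choice problem each coalition has finitely many pay-off vectors on which its members may agree, and each agent may join one coalition. The core is often empty. It is then natural to look for an efficient outcome against which no objection can be sustained, because some of the objectors can be drawn away from the others.

The final theorem of Lahiri (2004) asserts that such an outcome always exists, in the form of a non-empty weak bargaining set. The definition given there lets the objectors prescribe the contracts of everybody else, and we show that with this freedom the assertion is false. It becomes true if all outsiders are assumed to be single after an objection. That repair is weak, since a counter-objection may then rely on agents who would never leave the contracts they actually hold. (Our example concerns the 2004 text. We have not compared its definitions with those of the later article, Lahiri (2007), and we claim no novelty for the repair.)

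Stronger existence results are known for the room-mates problem with strict preferences. Atay, Mauleon and Vannetelbosch (2021), extending Klijn and Massó (2003), prove the non-emptiness of a bargaining set in the style of Zhou (1994). Its members are weakly efficient but need not be Pareto optimal. The work closest to ours is that of Hirata, Kasuya and Tomoeda (2021), from whom we take the idea of answering a deviation by a chain of further deviations. They call a matching *stable against robust deviations (SaRD) up to depth k* if, after any deviation, at most k further deviations can make an original deviator worse off than at the start. They prove that depth 3 is always attainable, with no guarantee of Pareto optimality. Hirata, Kasuya and Tomoeda (2022) combine a weaker property with weak efficiency.

For larger coalitions, Shimomura (2021) obtains a non-empty but possibly inefficient Mas-Colell bargaining set for games with non-transferable utility. Bonifacio, Inarra and Neme (2020) characterize absorbing sets, which are defined by chains of blocks of unrestricted length.

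We prove three theorems. In each of them a contract stays in force until one of its members leaves it.

1. Every contract choice problem with n agents has a Pareto optimal outcome at which every objection has a counter-objection of length at most 3n (Theorem 1). Coalition sizes and the number of contracts are unrestricted, and several coalitions may object together. Ties are allowed, in which case a step of the counter-objection may leave signatories indifferent.
2. Even with strict preferences, a length greater than ⌊(n−30)/18⌋ may be needed for every n ≥ 48 (Theorem 2). Thus the worst-case length is of order exactly n. A further example shows that the theorem of Hirata, Kasuya and Tomoeda does not extend to arbitrary coalitions at any constant depth.
3. For two-party contracts with strict preferences, length 5 suffices and an objector ends up with a strict loss (Theorem 3). In particular, every room-mates problem with strict preferences has a Pareto optimal matching which is SaRD up to depth 5.

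The third result obtains Pareto optimality at the price of depth 5 in place of 3. We do not know whether this price is necessary.

## 2. Contract Choice Problems:

Let X be a set of n agents. A contract choice problem (CCP) G assigns to each non-empty $S\subseteq X$ a non-empty finite set $F(S)\subset\mathbb R^S$, with $F(\{a\})=\{0\}$.

A *contract* is a pair $(S,x)$ with $\#S\ge2$, $x\in F(S)$ and $x\ge0$. Words such as "meets" and "disjoint", applied to contracts, refer to their coalitions. An *outcome* M is a set of pairwise disjoint contracts. Its pay-off function $v_M$ equals $x(a)$ if $a\in S$ and $(S,x)\in M$. It equals 0 if a is *single*, that is, in no contract of M. These are the outcomes of Lahiri (2004), with singletons omitted. In examples we list only the contracts, and give every other coalition of two or more agents one negative vector.

*A contract $(S,x)$ blocks M if $x(a)>v_M(a)$ for all $a\in S$.*

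*An outcome M is Pareto optimal if no outcome N has $v_N\ge v_M$ and $v_N\ne v_M$.*

Lahiri (2004) compares M only with the vectors in $F(X)$, so our requirement implies his. By finiteness, for every outcome N there is a Pareto optimal M with $v_M\ge v_N$.

*A CCP is strict if, for each agent, the pay-offs from the contracts containing her are positive and distinct. It is bilateral if every contract has two members.*

A strict CCP can be specified by letting each agent rank her contracts, with pay-off r for the r-th from the bottom. A room-mates problem with strict preferences is a strict bilateral CCP.

If D is a set of pairwise disjoint contracts, then $M+D$ consists of D and those contracts of M which meet no contract of D. We say that D is *signed*, and write $M+c$ for $M+\{c\}$.

## 3. The weak bargaining set may be empty:

We recall the definitions of Lahiri (2004).

*A strong objection against M is an outcome $M'$ together with a contract $(T,x)\in M'$ which blocks M, such that no contract on a subset of T blocks $M'$. A strong counter-objection to it is a contract $(U,y)$ which blocks $M'$, with $U\cap T$, $U\setminus T$ and $T\setminus U$ non-empty. The weak bargaining set $WB(G)$ consists of the Pareto optimal outcomes at which every strong objection has a strong counter-objection.*

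**Example 1:** Let $X=\mathbb Z_5$. For each j there is one contract $c_j$ on $\{j,j+1\}$, paying 2 to j and 1 to $j+1$. Any outcome M leaves some agent j single. Agent $j-1$ then gets at most 1, so $c_{j-1}$ blocks M. With $M'=\{c_{j-1},c_{j+1}\}$ this is a strong objection. The only candidates for a strong counter-objection are $c_{j-2}$ and $c_j$. The first is refused by $j-1$ and the second by $j+1$, since both get 2 at $M'$. Hence $WB(G)=\emptyset$, under either meaning of Pareto optimality.

Thus Theorem 4 of Lahiri (2004) fails as stated. Its proof rearranges the agents outside an objecting coalition, and this can remove the contracts which protected that coalition.

*Let $WB^\circ(G)$ be defined like $WB(G)$, but admitting only strong objections with $M'=\{(T,x)\}$.*

Lahiri's idea of collecting unanswerable objections one after another works for this set.

**Proposition 1:** Let G be a CCP. Then $WB^\circ(G)\ne\emptyset$.

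**Proof:** Call $(T,x)$ *firm* if every contract which meets T and blocks the outcome $\{(T,x)\}$ has a coalition properly containing T. A Pareto optimal outcome belongs to $WB^\circ(G)$ exactly when no firm contract blocks it.

For as long as possible, choose a firm contract of largest size among those disjoint from the ones already chosen. Let K be the resulting outcome, and let M be Pareto optimal with $v_M\ge v_K$. Suppose a firm contract e blocks M. It meets some chosen contract; let c be the first such. Then e blocks $\{c\}$, so e is larger than c. This contradicts the choice of c. Q.E.D.

## 4. Existence of outcomes with short counter-objections:

From now on outsiders keep their contracts, unless a partner deserts them.

*An objection against M is a non-empty set D of pairwise disjoint contracts, each of which blocks M. Their members are the objectors.*

*A move at an outcome N is a contract $c=(U,y)\notin N$ with $y(a)\ge v_N(a)$ for all $a\in U$. It leads to $N+c$.*

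*A coalition U splits T if $U\cap T$ and $T\setminus U$ are both non-empty.*

*A counter-objection of length k to D is a sequence of k successive moves, starting at $M+D$, whose last contract $(U,y)$ satisfies the following for some $(T,x)\in D$: (a) U splits T; (b) $y\ge x$ on $U\cap T$; (c) all members of $T\setminus U$ are single at the end.*

*Let $WB_k(G)$ be the set of Pareto optimal outcomes at which every objection has a counter-objection of length at most k.*

The use of weak inequalities in counter-objections follows Zhou (1994). In a strict CCP every move is a block.

*Note:* If G is strict, then $WB_k(G)\subseteq WB^\circ(G)$ for every k. Indeed, the last contract of a counter-objection to $\{(T,x)\}$ splits T and blocks the outcome $\{(T,x)\}$, so $(T,x)$ is not firm.

The inclusion can be proper for all k. Take bilateral contracts 12, 23, 34, 45 and 36. Let agent 2 prefer 23 to 12, agent 3 prefer 34 to 23 to 36, and agent 4 prefer 45 to 34. The Pareto optimal outcome $\{12,36,45\}$ is blocked only by 23. It lies in $WB^\circ(G)$ because of the threat 34. But agent 4 would never carry out this threat, and there is no move after 23 is signed.

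**Theorem 1:** Let G be a CCP with n agents. Then $WB_{3n}(G)\ne\emptyset$.

**Proof:** Suppose not. For each Pareto optimal M, fix an objection $D^*(M)$ with no counter-objection of length at most 3n.

Replace each $(T,x^*)\in D^*(M)$ by a contract $(T,x)$ of largest total pay-off subject to $x\ge x^*$. No vector of $F(T)$ exceeds x in every coordinate. The resulting set $D(M)$ is again an objection, and $M+D(M)$ is reached from $M+D^*(M)$ in at most $\#D(M)$ moves.

We construct Pareto optimal outcomes $M_1,M_2,\dots$, with $D_r=D(M_r)$, such that for all $s<t$:

(i) $v_{M_t}\ge v_{M_{t-1}+D_{t-1}}$;

(ii) $v_{M_t}\ge x$ on T, for every $(T,x)\in D_s$;

(iii) no contract of $M_t\cup D_t$ splits a contract of $D_s$.

Blocking contracts have positive pay-offs. Hence (ii) and (iii) imply that each coalition of $D_s$ lies inside one contract of $M_t$.

Let $M_1$ be any Pareto optimal outcome. Suppose $M_1,\dots,M_{t-1}$ have been constructed, and put $E=D_1\cup\dots\cup D_{t-1}$.

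*Step 1: Counting.* Let $(T,x)\in D_s$ meet $(T',x')\in D_r$, where $s<r<t$. Then $T\subseteq T'$ by (iii), and $x'>v_{M_r}\ge x$ on T by (ii). The choice of x gives $T\ne T'$. So the coalitions occurring in $D_1,\dots,D_{t-1}$ are distinct, and any two are nested or disjoint.

Together with the n singletons they form a forest under inclusion. It has n leaves, and each other node T has $\operatorname{ch}(T)\ge2$ children. Therefore

$$t-1\le\#E\le n-1,\qquad \sum_{(T,x)\in E}\operatorname{ch}(T)\le 2n-2.\tag{1}$$

Each child of a coalition T of $D_r$ is a singleton or a coalition of an earlier $D_s$, and so meets at most one contract of $M_r$. Hence at most $\operatorname{ch}(T)$ contracts of $M_r$ meet T.

*Step 2: The choice of $M_t$.* For each $(T,x)\in E$, at $M_{t-1}+D_{t-1}$ either T receives at least x or all members of T are single. This is clear for contracts of $D_{t-1}$. An earlier T which meets a contract of $D_{t-1}$ lies inside it and receives more than x. Any other T lies inside one contract of $M_{t-1}$, which either survives or is dissolved.

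Among the contracts of E whose members are all single, add to $M_{t-1}+D_{t-1}$ those with inclusion-maximal coalitions. By Step 1 they are disjoint, and now every $(T,x)\in E$ receives at least x. Let $M_t$ be a Pareto optimal outcome paying everyone at least as much. Then (i) and (ii) hold.

*Step 3: Verification of (iii).* Suppose $(U,y)\in M_t\cup D_t$ splits $(T,x)\in D_s$, where $s<t$. We construct a short counter-objection to $D^*(M_s)$. The point is that only a small part of each Pareto improvement has to be carried out.

First move to $N_s=M_s+D_s$. By (i), $v_{N_s}\le v_{M_{s+1}}$. For $r=s+1,\dots,t-1$, given $N_{r-1}$ with $v_{N_{r-1}}\le v_{M_r}$, proceed as follows.

a. Sign, one at a time, the contracts of $M_r$ which meet a contract of $D_r$ and are not in force. Each is a move, and all pay-offs stay at most $v_{M_r}$. Being disjoint, these contracts do not dissolve one another.

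b. Sign the contracts of $D_r$ one at a time. Each is a move, since it blocks $M_r$ and its members still get at most $v_{M_r}$.

Call the result $N_r$. Members of $D_r$ get the same at $N_r$ as at $M_r+D_r$. By (a), an agent who is deserted in passing from $M_r$ to $M_r+D_r$ is single at $N_r$ too. Every other agent gets at most her pay-off at $M_r$, which she keeps at $M_r+D_r$. Thus
$$v_{N_r}\le v_{M_r+D_r}\le v_{M_{r+1}}.$$

We arrive at $N_{t-1}$ with $v_{N_{t-1}}\le v_{M_t}$. No contract of $N_{t-1}$ splits T. Indeed, those of $N_s$ equal $(T,x)$ or are disjoint from T, and those signed later are covered by (iii) for $r<t$.

So $(U,y)\notin N_{t-1}$, and since $y\ge v_{M_t}$ on U, it is a move. By (ii), $y\ge x\ge x^*$ on $U\cap T$, where $(T,x^*)\in D^*(M_s)$. Any contract of $N_{t-1}$ containing a member of $T\setminus U$ contains all of T, and is therefore dissolved by this move. Hence we have a counter-objection to $D^*(M_s)$. By Step 1, its length is at most
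$$1+\sum_{(T',x')\in E}\bigl(\operatorname{ch}(T')+1\bigr)\le 3n-2.$$
This contradicts the choice of $D^*(M_s)$, and proves (iii).

The construction therefore continues for ever, which contradicts (1). Q.E.D.

## 5. The linear order is best possible:

**Theorem 2:** For every $m\ge1$ there is a strict CCP G with $18m+30$ agents and $WB_m(G)=\emptyset$.

Agents with no contracts can be added freely. So, by Theorems 1 and 2, the least k for which $WB_k(G)\neq\emptyset$ in all n-agent problems is $\Theta(n)$.

**Proof:** Let I be the union of disjoint index sets A and B, each of size m. For $i\in I$ and $j\in\mathbb Z_3$, take an agent $a_{ij}$ and two *guards* $g_{ij},g'_{ij}$. The *small* contract $c_{ij}$ has members $a_{ij},a_{i,j+1},g_{ij},g'_{ij}$.

A *programme* is a pair $p=(\sigma,S)$ with $\sigma\in\mathbb Z_3^I$ and $S\in\{A,B\}$. It *permits* $c_{i,\sigma(i)}$ for all $i\in I$, and also $c_{i,\sigma(i)+1}$ for $i\in S$. Its successor is $p^+=(\sigma+\mathbf 1_S,\,I\setminus S)$.

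The successor map has orbits of length six. Number the orbits, and give each programme a *phase* in $\mathbb Z_6$ which increases by one from p to $p^+$. For each of the 15 unordered pairs of distinct phases, take two *clerks*. There are now $18m+30$ agents.

Each programme p has a *large* contract $L_p$. Its members are the clerks whose pair contains the phase of p, and both guards of every small contract which p does not permit. The rankings are as follows.

a. Agent $a_{i,j+1}$ prefers $c_{i,j+1}$ to $c_{ij}$.

b. The two clerks of a pair rank the orbits in opposite orders. Within an orbit they belong to two contracts. If these are $L_p$ and $L_{p^+}$, both clerks prefer $L_{p^+}$. Otherwise they disagree.

c. Guard $g_{ij}$ ranks $c_{ij}$ first, and $g'_{ij}$ ranks it last. Both prefer $L_{p^+}$ to $L_p$ whenever they belong to both. This creates no cycle, since every orbit has a programme permitting $c_{ij}$.

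Any two large contracts meet, as do any two small contracts with the same index i. A small contract is disjoint from $L_p$ exactly when p permits it.

Call an outcome *full* if it has a large contract and a small contract for each $i\in I$. Every outcome is contained in a full one. If it contains $L_p$, fill the missing indices with permitted contracts. If it has no large contract, fill them arbitrarily, obtaining $\{c_{i,\sigma(i)}:i\in I\}$, and add $L_{(\sigma,A)}$. Hence every Pareto optimal outcome is full.

Consider a full outcome containing $L_p$, where $p=(\sigma,S)$. By (a) and (c), the moves by small contracts are exactly the replacements of $c_{i,\sigma(i)}$ by $c_{i,\sigma(i)+1}$ with $i\in S$. We then say that i *advances*. By (b), the only large contract which can be a move is $L_{p^+}$. By (b) and (c), it is a move exactly when $p^+$ permits all small contracts in force, that is, when all indices of S have advanced. Each of these moves leads to a full outcome.

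Thus play always runs as follows. The remaining indices of S advance, the large contract changes, all m indices of $I\setminus S$ advance, the large contract changes again, and so on.

In particular every full outcome has a move c, and $\{c\}$ is an objection. Whether c is small or large, no later move meets c until all m indices of $I\setminus S$ have advanced. So $\{c\}$ has no counter-objection of length at most m. Q.E.D.

Hirata, Kasuya and Tomoeda (2021) allow several disjoint coalitions to deviate in one step, and do not require efficiency. Even on these terms no constant depth works for all CCPs.

**Example 2:** Let $m\ge2$, and take contracts $c_j$ for $j\in\mathbb Z_{3m}$. For each pair of indices at cyclic distance at least m, create two agents who belong to just those two contracts. For a pair $\{j,j+m\}$, both prefer $c_{j+m}$. For any other pair they disagree.

If an outcome contains $c_0$, its indices have representatives between $-(m-1)$ and $m-1$. No two of these can differ by m or more. By symmetry, the inclusion-maximal outcomes are exactly the intervals $\{c_j,\dots,c_{j+m-1}\}$.

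A move $c_l$ at such an interval can displace only $c_{l-m}$, so it produces another interval. It follows that $c_{j+m}$ is the only move. This objection is therefore untouched by the next $m-1$ deviations. Any other outcome has an objection by single agents, who can never fall below their original pay-off of 0. Hence no outcome is SaRD up to depth $m-1$.

## 6. Bilateral contracts:

In this section G is strict and bilateral, and $c(a)$ denotes the pay-off of agent a from contract c.

**Example 3** (compare Hirata, Kasuya and Tomoeda (2021)): Take Example 1 with $\mathbb Z_7$ in place of $\mathbb Z_5$. Up to rotation, the only Pareto optimal outcome is $\{c_1,c_3,c_5\}$. After the objection $\{c_6\}$ the next moves are necessarily $c_4$, $c_2$ and $c_0$. Only the third meets $c_6$. Hence $WB_2(G)=\emptyset$.

**Theorem 3:** Let G be a strict bilateral CCP. There is a Pareto optimal outcome M at which every objection has a counter-objection of length at most 5 which leaves some objector strictly worse off than at M. In particular $WB_5(G)\ne\emptyset$.

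We begin with the stable partitions of Tan (1991). Since a pair may have several contracts, we derive the form we need from the following theorem of Aharoni and Fleiner (2003).

*If each vertex of a finite hypergraph linearly orders its edges, then there are non-negative edge weights, with total at most 1 at each vertex, such that every edge e has a vertex at which the edges at least as good as e have total weight 1.*

Parallel edges are covered by adding a private vertex to each edge. If the condition holds at that vertex, the edge has weight 1, and the condition holds at its other vertices too.

Apply this theorem to the contracts of G. Call those of positive weight *links*, and the others *chords*. Let $t(a)$ be the least pay-off of a from a link, or 0 if she has no link.

**Lemma 1:** Every contract c has a member a with $c(a)\le t(a)$. Each component of the multigraph of links is an isolated agent, a single link or a cycle. Each cycle can be oriented so that every agent a gets $t(a)$ from the link to her predecessor, and more from the link to her successor.

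**Proof:** Call an agent *saturated* if her links have total weight 1. Every contract c has a saturated member all of whose links are at least as good as c. This proves the first claim, and shows that every link is the worst link of a saturated agent.

If a saturated agent has only one link, that link has weight 1 and is a component. Consider any other component with $\ell\ge1$ links, s saturated agents and u other agents. Then $s\ge\ell$, and counting degrees gives $2\ell\ge2s+u$. So $u=0$, $s=\ell$ and all degrees are two. The component is a cycle, and the map from agents to their worst links is a bijection. This gives the orientation. Q.E.D.

By strictness, a chord never pays a member a exactly $t(a)$. So it pays at least one member a less than $t(a)$.

Cut each odd cycle into directed paths of 3 or 5 agents, except that a cycle of 7 agents becomes one path of 7 agents. These paths, and the isolated agents, are the *segments*. The last agent of a segment is its *tail*. The first agent of a segment of size at least 3 is its *head*. Spacing unsatisfied agents along the odd cycles is an idea of Hirata, Kasuya and Tomoeda (2021). The extremal choice below is what adds Pareto optimality.

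*An outcome is admissible if every agent a who is not a tail gets at least $t(a)$, and every head a gets more than $t(a)$.*

*A tail a is poor if she is single or gets less than $t(a)$. A member of a segment is loose if she is not matched by a link.*

Admissible outcomes exist. Use links to match the single links and even cycles perfectly, and in each segment match the first agent with the second, the third with the fourth, and so on.

An admissible outcome uses no link from a tail to a head. So each segment has an odd number of loose agents, the first of them is in an odd position, and an even number of agents lie between consecutive ones. Poor agents are loose. An agent a who is matched by a chord and is not poor gets more than $t(a)$. Her partner is then a poor tail on a cycle, whom we call her *supplier*.

**Lemma 2:** Let b be single at an outcome N, and let all other agents satisfy the requirements of admissibility. Then there is an admissible $N'$ for which one of the following holds:

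(a) every agent poor at $N'$ is poor at N and differs from b;

(b) b is the only loose agent of her segment at N, the outcomes N and $N'$ differ only in links of that segment, and its tail is single at $N'$.

**Proof:** If b is in a component of even size, sign a perfect matching of its links. Any agent outside the component who is deserted was already poor, so (a) holds.

Otherwise b is in a segment. The parity statements above hold for N too. Suppose the segment has at least three loose agents. Let $b'$ be the loose agent preceding b, or the next loose agent if none precedes her. In both cases $b'$ is not the tail. Match all agents from b to $b'$ inclusive by consecutive links. Only the supplier of $b'$ is deserted, so (a) holds.

If b is the only loose agent, match the segment consecutively from its beginning. This gives (b). Q.E.D.

Now choose an admissible outcome M with the fewest poor agents. Subject to this, maximize the total pay-off of the poor agents, and then the total pay-off of all agents.

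A Pareto improvement of M would be admissible and would create no poor agent. It would therefore be better in this lexicographic order. Hence M is Pareto optimal.

**Lemma 3:** The outcome M has the following properties.

(a) No chord c which blocks M has a member b who is single at M and has $c(b)>t(b)$.

(b) Let z be a poor tail on a cycle. If her predecessor p is loose, with supplier y, then the predecessor of y is not loose.

**Proof:** (a) Suppose there is such a chord, and let y be its other member. Then $v_M(y)<c(y)<t(y)$, so y and b are both poor at M. At $M+c$, agent b is not poor and y gets more.

If y had no partner, or a poor one, then $M+c$ is admissible with fewer poor agents. Otherwise apply Lemma 2 to her deserted partner. Case (a) of that lemma gives fewer poor agents. In case (b), agent b is replaced among the poor by another agent with pay-off 0, agent y has gained, and the other poor agents are unaffected. Each case contradicts the choice of M.

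(b) Suppose the predecessor $p'$ of y is loose. If $y=z$, replace the chord between p and z by their link. This reduces the number of poor agents.

If $y\ne z$, sign the links from p to z and from $p'$ to y. Both z and y cease to be poor. The only agents who can be deserted are the supplier of $p'$, who is poor, and the partner of z. If the latter is deserted and was not poor, apply Lemma 2, which costs at most one poor agent. Again we obtain an admissible outcome with fewer poor agents than M, a contradiction. Q.E.D.

**Proof of Theorem 3:** Let D be an objection against M.

*Step 1: Naming the objectors.* We can name the members of each $d\in D$ as $z(d)$ and $b(d)$, so that d pays $z(d)$ at most $t(z(d))$ and $b(d)$ is not single at M.

Indeed, Lemma 1 gives a member z with $v_M(z)<d(z)\le t(z)$. She is a poor tail on a cycle. Suppose the other member b is single at M. Then b is a tail, so d is a chord, since no link joins two tails. Lemma 3(a) gives $d(b)\le t(b)$, and z is not single because M is Pareto optimal. So we may exchange the names. In all cases $z(d)$ is a poor tail on a cycle.

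*Step 2: Routes.* From each poor tail z on a cycle we define two sequences of agents, with reference to M.

- Let p be the predecessor of z. The *backward route* is $(z,p)$ if p is not loose. Otherwise it is $(z,p,y,p')$, where y is the supplier of p and $p'$ is the predecessor of y. By Lemma 3(b), the last agent is in both cases matched by the link to her own predecessor.
- Let $x_1,x_2,\dots$ be the segment whose head is the successor of z, and let $x_{2j-1}$ be its first loose agent. The *forward route* begins $(z,x_1,\dots,x_{2j-1})$. It stops there if $x_{2j-1}$ is poor. Otherwise it continues with the backward route from her supplier.

Write a route as $(w_0,a_1,w_1,\dots,w_{k-1},a_k)$. Then $k\le5$. For a backward route $k\le2$. For a forward route either $j\le3$ and $k\le j+2$, or the segment is a whole cycle of seven, $x_7=z$ and $k=4$.

By construction, routes have the following properties.

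(R1) Agents $w_{i-1}$ and $a_i$ are joined by a link $h_i\notin M$. For $1\le i<k$, agents $a_i$ and $w_i$ are partners at M.

(R2) $v_M(w_i)\le t(w_i)$ for all i, and $v_M(a_i)>t(a_i)$ for $i<k$.

(R3) Agent $w_{i-1}$ is the predecessor of $a_i$ if $a_i$ has an odd position in her segment, and the successor of $a_i$ otherwise.

In addition, $v_M(a_k)\le t(a_k)$.

*Step 3: An unobstructed route.* Take both routes from every $z(d)$. If a route has an objector $w_i$ with $i\ge1$, cut it just before the first one. The $2\#D$ resulting routes still satisfy (R1)–(R3).

All their a-entries are distinct agents. Indeed, by (R3), the agent $a_i$ determines $w_{i-1}$. If $w_{i-1}$ is an objector, then $i=1$. Otherwise her partner at M is $a_{i-1}$. Repeating this recovers i, $w_0$ and $a_1$, and hence the route.

There are only $\#D$ agents of the form $b(d')$ with $d'\in D$. So one of these routes has none of them among its a-entries. Denote it by $(w_0,a_1,\dots,a_k)$, with $w_0=z(d)$.

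*Step 4: The counter-objection.* Let $N=M+D$. For $1\le i<k$, agent $w_i$ is not an objector. Nor is $a_i$, by Step 3 and (R2). So they are still partners at N. Every $w_i$, including $w_0$, gets at most $t(w_i)$ at N.

Also $v_N(a_k)\le t(a_k)$. If $a_k$ is an objector, she is some $z(d')$, and this follows from Step 1. If she is not, then either the route was cut and she has been deserted, or it was not cut and $v_N(a_k)\le v_M(a_k)\le t(a_k)$.

No $h_i$ belongs to D, because $a_1\ne b(d)$ and $w_1,\dots,w_{k-1}$ are not objectors. So no $h_i$ belongs to N. A link pays each member a at least $t(a)$. Hence $h_k$ is a move at N, and we sign it.

Let j be the least index such that $w_j$ is a member of $h_k$. Then $j\le k-1$. The agents $w_0,a_1,\dots,w_{j-1},a_j$ are distinct and lie outside $h_k$, by Step 3, (R1), (R2) and the choice of j.

If $j\ge1$, signing $h_k$ leaves $a_j$ single, so $h_j$ is a move. If $j\ge2$, signing $h_j$ leaves $a_{j-1}$ single, and we continue in this way down to $h_1$. Altogether we make $j+1\le5$ moves.

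The last of them contains $z(d)$, and pays her at least $t(z(d))$, hence at least what d pays her. None contains $b(d)$, who therefore ends single. This is a counter-objection. Since $b(d)$ was not single at M, she is strictly worse off than at M. Q.E.D.

By Example 3 and Theorem 3, the least k for which $WB_k(G)\ne\emptyset$ in all strict bilateral problems is 3, 4 or 5. We leave its exact value open.
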